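# Compression-Free Pass@k Generalization Bounds for RLVR That Learns Only from Solved Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression bounds for reinforcement learning with verifiable rewards (RLVR) are informative only when the trained model has a very short description. We show that, for pass@k, no control of model capacity is needed. Our main results assume binary rewards and a learner that ignores a problem until it first solves it. Examples are rejection-sampling fine-tuning, and GRPO when failed groups enter neither a regularizer nor the loss normalization.

Suppose such a learner solves a fraction $s$ of $m$ i.i.d. training problems, and the solved problems take $\bar k m$ rollouts in total up to their first successes. Then, with probability $1-\delta$, an explicit mixture of its checkpoints has population pass@k at least $s-\bar k/(k+1)-\sqrt{\ln(1/\delta)/(2m)}$ for every $k$. This holds for any model size, number of epochs and adaptive curriculum, and the full form of the bound is asymptotically tight. When problems are scheduled independently, the training solve rate tracks the population pass rate of the checkpoints at the precision of a held-out set of size $m$.

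The solve rate alone cannot certify pass@1. We give two pass@1 bounds that use more of the training log and do not charge for the generator's size. We also prove a transductive counterpart for arbitrary learners.

## 1 Introduction

RLVR trains a language model on its own attempts, graded by an automatic verifier [2, 3]. A typical run revisits the same problems many times, and training reward can keep rising after validation accuracy has stalled [4]. Whether such runs teach anything that transfers is disputed [5, 6]. The basic question is what success on the training problems implies about unseen ones.

Zhu, Alur and Kang [1] gave the first non-vacuous answer for billion-parameter models. Their penalty is of order $\sqrt{C/m}$ for a $C$-bit weight update, so they distill the RLVR model into a student of a few thousand bits and certify the student. They leave open whether this compression is achievable at larger scale. Some restriction of this kind looks unavoidable, because a large model can store the answer to every training problem.

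In this work, we show that the restriction can be removed for pass@k. An RLVR learner obtains a correct answer by generating it. Under several standard updates, a problem has no effect on the weights before that moment [7]. Each training problem is therefore a test problem up to its first success, however many epochs that takes.

The difficulty is that these $m$ tests interact. Every success changes the checkpoints that the other problems meet, and a curriculum can send different problems to different checkpoints. We absorb all of this dependence into $m$ independent uniform variables. A majorization argument then turns the observed solve times into a bound on the whole pass@k curve.

Call a run *silent* if unsolved problems have no influence on it (Section 3.1). We make three contributions.

1. **Generalization without capacity control.** For every silent run on i.i.d. problems, the training solve times certify the population pass@k of a checkpoint mixture (Theorem 1). For independent schedules we obtain an exact, two-sided law (Theorem 2). For learners that are not silent, a transductive version holds (Theorem 3).
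2. **Pass@1 bounds for uncompressed generators.** If only mixed groups affect training, the gap of the final checkpoint is at most the fraction of problems that ever produced one, plus sampling error (Theorem 4). For silent runs with independent schedules, a generate-and-check system pays only for bits of its checker (Theorem 5).
3. **Tightness.** The curve in Theorem 1 is asymptotically attained, and no test-time procedure avoids a loss of order $(\bar k-1)/k$. A silent run can also reach perfect training accuracy with arbitrarily small population pass@1 (Proposition 1).

## 2 Preliminaries

We first fix the performance measures (Section 2.1), and then recall the compression penalty and the one inequality that we import (Section 2.2).

### 2.1 Verifiable Rewards and Pass@k

A *problem* $z=(x,r)$ consists of a prompt $x$ and a verifier $r$ that maps responses to $\{0,1\}$. Training problems $z_1,\dots,z_m$ are i.i.d. from a distribution $\mathcal P$. All spaces are standard Borel and all maps are measurable.

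As in [1], we write the response of a checkpoint $\theta$ as a deterministic function $g(x,\xi;\theta)$ of noise $\xi$ whose law does not depend on $\theta$. The Gumbel-max trick provides such a function, and $\xi$ may include the noise of a multi-turn environment. Let

$$p_\theta(z)=\mathbb P_\xi\big[r(g(x,\xi;\theta))=1\big],\qquad \mathcal R(\theta)=\mathbb E_{z\sim\mathcal P}\,p_\theta(z).$$

For a list $L$ of checkpoints, with repetitions allowed, and a distribution $Q$ over checkpoints, set $p_Q=\mathbb E_{\theta\sim Q}\,p_\theta$ and

$$\mathrm{pass}(L)=\mathbb E_z\Big[1-\prod_{\theta\in L}(1-p_\theta(z))\Big],\qquad \mathrm{pass@}k(Q)=\mathbb E_z\big[1-(1-p_Q(z))^k\big].$$

The second quantity is the usual pass@k of the policy that draws a checkpoint from $Q$ for each response. All these expectations are over a fresh problem, with the trained checkpoints held fixed.

### 2.2 Compression Penalties and Sampling Error

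Throughout, $\delta\in(0,1/2]$ and

$$\varepsilon(\delta)=\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

This is Hoeffding's margin for a fixed model on $m$ held-out problems. For a trained model of $C$ bits, the margin in [1] is at least $\sqrt{C\ln 2/(2m)}$.

We use the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [8]. If $F_m$ is the empirical distribution function of $m$ independent uniform variables on $[0,1]$, then

$$\mathbb P\Big[\sup_{u\in[0,1]}(F_m(u)-u)>\varepsilon(\delta)\Big]\le\delta,\qquad \mathbb P\Big[\sup_{u\in[0,1]}|F_m(u)-u|>\varepsilon(\delta/2)\Big]\le\delta. \tag{1}$$

## 3 Generalization Bounds from Solve Times

Section 3.1 defines silent runs and states the main bound. Section 3.2 sharpens it for independent schedules, and Section 3.3 relaxes silence. All proofs are in Appendix A.

### 3.1 A Pass@k Bound for Arbitrary Schedules

**Notation and setup.** A run has a finite number $T$ of steps. In each step, one checkpoint draws at most one rollout per problem, so a group of $n$ rollouts occupies $n$ steps. The *tape* of problem $i$ is $\zeta_i=(z_i,\xi_{i,1},\dots,\xi_{i,T})$, with independent noise for each step.

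At step $t$ the learner chooses a checkpoint $\theta_t$ and a set $B_t$ of unsolved problems. Each $i\in B_t$ receives the rollout $g(x_i,\xi_{i,t};\theta_t)$. If it is correct, problem $i$ becomes *solved*.

**Definition.** A run is *silent* if $(\theta_t,B_t)$ depends only on an independent random seed and on the indices, solve times and tapes of the problems solved before step $t$.

The learner may do anything with solved problems. It may draw further rollouts on them, train all weights for many epochs, or store their answers. It also knows how often each unsolved problem has failed, and may schedule accordingly.

**Which algorithms are silent.** Rejection-sampling fine-tuning [9] discards failed attempts. REINFORCE without a baseline gives them zero gradient, and GRPO [2] gives zero advantage to a group with no success. These methods are silent under any optimizer, provided that failed rollouts on unsolved problems enter nowhere else. A KL or entropy term on those rollouts breaks silence, as does a loss normalization that counts their tokens.

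**The certified policy.** For a solved problem $i$, let $L_i$ list the checkpoints of its rollouts up to and including the first correct one. For a nonempty set $I$ of solved problems, define

$$\bar k=\frac1m\sum_{i\in I}|L_i|,$$

and let $Q_I$ be the uniform distribution over the $m\bar k$ entries of these lists. Both can be read from the training log.

**Theorem 1 (Pass@k bound for silent RLVR).** *For every silent run, with probability at least $1-\delta$, the following hold simultaneously for all nonempty sets $I$ of solved problems. Let $\sigma=(|I|/m-\varepsilon(\delta))_+$.*

*(a) Some $i\in I$ has $\mathrm{pass}(L_i)\ge\sigma$.*

*(b) For every integer $k\ge1$,*

$$\mathrm{pass@}k(Q_I)\ \ge\ \int_0^\sigma\Big[1-\Big(1-\frac u{\bar k}\Big)^k\Big]\,du\ \ge\ \sigma-\frac{\bar k}{k+1}. \tag{2}$$

*In particular, $\mathrm{pass@}1(Q_I)\ge\sigma^2/(2\bar k)$.*

**Remark 1 (Search effort replaces description length).** The only complexity measure in (2) is the effort $\bar k$ spent on finding answers. The set $I$ may be chosen after training, for example to drop problems that took very long.

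As an illustration, take $m=17{,}000$ and $\delta=0.05$, so that $\varepsilon(\delta)<0.0094$. A run that solves 90% of its problems with $\bar k=6$ is certified to have pass@256 of at least 86.7%, whatever its size. At this $m$, the pass@1 compression penalty is about 0.40 for a 7,726-bit adapter, the size of the mathematics student in [1]. It exceeds 1 at 50,000 bits.

### 3.2 An Exact Law for Independent Schedules

The loss $\bar k/(k+1)$ disappears when all unsolved problems are treated alike and the test budget matches the training budget.

Add to each tape an i.i.d. *mark* $\omega_i$, independent of everything else. A silent run has an *independent schedule* if $B_t$ consists of the unsolved problems with $\omega_i\in\Omega_t$. Here $\theta_t$ and the set $\Omega_t$ are chosen without seeing the marks of unsolved problems. Examples are:

- full-batch training;
- epochs in which each problem picks its batch independently, with a constant loss normalization;
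- dynamic sampling in the style of [3], where independent keys from a finite range order each epoch and an update occurs once enough mixed groups have accumulated.

A group is *mixed* if it has both a correct and an incorrect rollout. Fixed-size batches cut from a shuffled list are not an independent schedule, but Theorem 1 covers them.

The *replay* of the run through step $t$ answers a new prompt as follows. It draws a new mark $\omega$ and samples one response from $\theta_j$ for each $j\le t$ with $\omega\in\Omega_j$. This needs no verifier. In the examples above, $E$ epochs with groups of size $n$ give $k=nE$ responses.

Let $c_t$ be the probability that this replay contains a correct response to a fresh problem. Let $K_t$ be the number of training problems solved by step $t$.

**Theorem 2 (Exact law).** *A silent run with an independent schedule can be coupled with independent uniform variables $U_1,\dots,U_m$ so that*

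$$K_t=\#\{i:U_i\le c_t\}\qquad\text{for all }t.$$

*Consequently,*

$$\mathbb P\Big[\max_t\Big|\frac{K_t}m-c_t\Big|>\varepsilon(\delta/2)\Big]\le\delta,\qquad \mathbb P\Big[K_T=m\ \text{ and }\ c_T<1-\frac{\ln(1/\delta)}m\Big]\le\delta.$$

These are the margins of a held-out set of size $m$. They hold even though the learner may have memorized every solved problem.

### 3.3 Extensions of Theorem 1

**Leaked bits.** Suppose the learner also receives a word $w$ from a fixed prefix-free code. The word may depend arbitrarily on all the data, but the run must be silent for each fixed $w$. Then Theorem 1 holds with $\varepsilon(\delta2^{-|w|})$ in place of $\varepsilon(\delta)$.

With a single full-batch step and $w$ an encoding of the weight update, part (a) becomes a compression bound as in [1], for binary rewards and one rollout per prompt. In general, only information taken from problems *before* they are solved has to be paid for.

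**Partial rewards.** A format reward can make a failed group informative. To cover this, let the learner also *open* an unsolved problem, by a rule that depends on that problem's tape and on what the learner already knows. It may then use that problem freely. Theorem 1 still holds if we count only problems that were solved before being opened.

**Arbitrary learners.** Without silence, the checkpoints need not generalize (Proposition 1(c)). A transductive statement survives, with no assumption on the update rule or the data distribution.

Fix any $m+m'$ problems and *mute* a uniformly random subset of $m'$ of them. The other $m$ are *live*. The learner reads all prompts, is not told which are muted, and adaptively submits finitely many pairs $(i,y)$. It receives $r_i(y)$ if $i$ is live and $0$ if $i$ is muted. A problem is *hit* once a correct response to it has been submitted, whether or not that response was rewarded.

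**Theorem 3 (Arbitrary learners).** *For every such learner, with probability at least $1-\delta$, the fraction of muted problems hit and the fraction of live problems hit differ at all times by at most*

$$\sqrt{\frac{\ln(4/\delta)}{2m}}+\sqrt{\frac{\ln(4/\delta)}{2m'}}.$$

The muted problems act as test problems whose verifiers were never consulted. The theorem covers KL penalties, entropy bonuses, learned critics, and curricula that read the prompts.

## 4 Pass@1 Bounds without Compressing the Generator

The pass@1 bound in Theorem 1 is weak when $\bar k$ is large. Two stronger bounds are available from other parts of the log.

**The final checkpoint.** GRPO also ignores groups in which every rollout is correct. Call a run *group-silent* if its checkpoints and schedule depend only on the seed and on the indices, tapes and first mixed-group times of problems that have already produced a mixed group.

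Let $\kappa$ be the fraction of problems that ever produce a mixed group. Let $\theta^\star$ be the final checkpoint, and let $\hat R$ be its accuracy with one new rollout on each training problem.

**Theorem 4 (Final checkpoint).** *For every group-silent run, under any schedule, with probability at least $1-\delta$,*

$$|\hat R-\mathcal R(\theta^\star)|\le\kappa+\varepsilon(\delta/2).$$

**Generate and check.** A learned checker can turn the replay into a single answer. For each word $w$ in a fixed prefix-free code, let $v_{w,t}(x,y)$ accept or reject a response produced at step $t$. The checker may depend on $w$, on the seed, and on everything solved before step $t$. It could be the checkpoint $\theta_t$ grading itself, or that checkpoint with a small adapter $w$ fitted after training on all the data.

The *cascade* runs the replay in order and returns the first accepted response. Let $\mathcal R_{\rm cas}(w)$ be its population accuracy. Let $K^w$ count the solved training problems on which the checker accepts the first correct rollout and rejects all earlier ones.

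**Theorem 5 (Only the checker is charged).** *For every silent run with an independent schedule, with probability at least $1-\delta$, all words $w$ satisfy*

$$\mathcal R_{\rm cas}(w)\ \ge\ \frac{K^w}m-\sqrt{\frac{|w|\ln2+\ln(1/\delta)}{2m}}.$$

If a $C$-bit checker agrees with the verifier on the logged rollouts, the entire training solve rate becomes a pass@1 guarantee at the price of $C$ bits. Self-checking with a fixed instruction costs no bits.

## 5 Tightness of the Bounds

One family of tasks gives the matching examples. The prompt is uniform on $[0,1]$, and the verifier accepts exactly one positive integer $A$, drawn independently of the prompt.

The *enumerating learner* tries every unsolved problem at each step. Its checkpoint at step $t$ repeats the stored answer on solved prompts and answers $t$ elsewhere. This run is silent and has an independent schedule. Let $I$ be the set of all solved problems.

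**Proposition 1.**

*(a) Let $A$ be uniform on $\{1,\dots,J\}$, and run $\ell\le J$ steps. For each $k$, as $m\to\infty$, the ratio of $\mathrm{pass@}k(Q_I)$ to the integral in (2) converges almost surely to a limit of at most $1+1/\ell$. For $k=1$, no policy does better than $Q_I$. If $\ell=J$, the final checkpoint has training accuracy $1$ and population accuracy at most $1/J$.*

*(b) For each $k$ and each $b\in(1,k+1]$, there is a law of $A$ for which the run solves every problem and $\bar k\to b$ almost surely. Yet every procedure that outputs $k$ responses fails on a fresh problem with probability at least $(b-1)/(2k+1)$.*

*(c) On another task, a run that is not silent solves every training problem at the first attempt, while all its checkpoints have population accuracy $0$.*

Thus the curve in (2) cannot be improved by a constant factor, and for large $\bar k$ its loss term is within about a factor of two of optimal among all test-time procedures.

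## 6 Discussion

**What RLVR can overfit.** On the task of Proposition 1(a) with a huge $J$, supervised training memorizes the answers at once and learns nothing. A silent RLVR run cannot do the same: if it finds most training answers quickly, its checkpoints also find fresh answers quickly. What may fail to transfer is the later step from finding an answer to giving it reliably.

For independent schedules this can be made precise. Append the evaluation of $\theta^\star$ to the run as a full-batch step, so that $\hat R\le K_{T+1}/m$. Theorem 2 then gives, with probability at least $1-\delta$,

$$\hat R-\mathcal R(\theta^\star)\le\mathbb P_{\rm fresh}\big[\text{the replay succeeds and }\theta^\star\text{ fails}\big]+\varepsilon(\delta/2).$$

The first term is a version of the temporal forgetting measured in [10].

Theorem 2 also bears on whether RLVR reaches beyond its base model [6]. For the checkpoints taken together, this can be tested on the training set, by comparing $K_T/m$ with the base model's pass@k on the same problems.

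**Limitations and future directions.** Theorems 1, 2 and 5 certify sampling from several checkpoints. Theorem 4 concerns the final checkpoint but is useful only when $\kappa$ is small, and Proposition 1(a) shows that some such condition is needed. Except in Theorem 3, we assume i.i.d. problems and no distribution shift. We report no experiments. It remains open which properties of real networks give tight pass@1 bounds for the final checkpoint when most problems produce mixed groups.

## 7 Related Work

**RLVR and its generalizability.** The closest observation is Theorem 1 of [7]. It shows that a GRPO run does not depend on a problem's verifier until that problem's first mixed group. Under a bounded-drift assumption, it forecasts from the initial model's pass@k how many training problems will be rewarded. That paper also remarks that unseen problems resemble unrewarded ones. Our bounds go from the realized training log to the population performance of the realized checkpoints, with high probability and no drift assumption. Sampling across checkpoints was studied empirically in [10], and cumulative solve rates are a customary metric in expert iteration [11].

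**Generalization bounds.** Compression bounds for language models were developed in [12], applied to RLVR in [1], and tightened through teacher–student coding in [13]. All of them charge for a code of the trained model. From [1] we take the externalized decoding noise and the aim of separating the capacity used in search from the capacity that is charged. Progressive validation [14] needs no code, but it tests each example only on its first visit.

**Stable compression and equivalent blocks.** Our coupling (Lemma 1) adapts the sequentially determined statistically equivalent blocks of Tukey [15] and Fraser [16], allowing each sample point its own sequence of cuts. Theorem 2 is essentially their law, once solving a problem is recognized as cutting a block.

Campi and Garatti [16a] bound, from both sides, the probability that a new point changes a permutation-invariant stable compression. Garatti and Campi [17] remove a logarithm from the upper margin. Their results give fixed-time bounds of the same kind as Theorems 2 and 4 for permutation-invariant learners. They do not treat schedules that handle problems differently, and we know of no earlier form of the curve (2). The cascade resembles the Guaranteed Error Machine [18], and the random muting in Theorem 3 is in the spirit of one-run privacy auditing [19].

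## 8 Conclusion

For RLVR with binary rewards that learns only from solved problems, finding answers quickly on i.i.d. training problems implies that the checkpoints find answers quickly on new ones. The guarantee is independent of model size and of the number of epochs, is asymptotically tight, and can be computed from the training log. Compression is not needed to certify pass@k for these learners.

## Appendix A: Proofs of the Generalization Bounds

### A.1 Notation and the Coupling Lemma

In every proof we condition on the seed, so the learner is deterministic.

Let $\zeta_1,\dots,\zeta_m$ be i.i.d. tapes with law $\mu$. A *probing process* runs for $T$ rounds. Its history $H_t$ records the index, round and tape of everything opened so far.

Before round $t$, the history $H_{t-1}$ determines two sets of tapes $S_{t,i}$ and $F_{t,i}$ for each index $i$. For each fixed $i$, the sets $S_{1,i},F_{1,i},S_{2,i},F_{2,i},\dots$ must be pairwise disjoint. Index $i$ is *opened* in round $t$ if $\zeta_i\in S_{t,i}\cup F_{t,i}$, and it *scores* if $\zeta_i\in S_{t,i}$. Put

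$$a_{t,i}=\sum_{j\le t}\mu(S_{j,i}),\qquad b_{t,i}=\sum_{j\le t}\mu(F_{j,i}).$$

Disjointness gives $a_{t,i}+b_{t,i}\le1$.

**Lemma 1.** *There is a probability space carrying independent uniform variables $U_1,\dots,U_m$ and a process with the law of $(H_t)$ such that, for all $i$ and $t$, index $i$ has scored by round $t$ if and only if $U_i\le a_{t,i}$. Consequently, with probability at least $1-\delta$,*

$$\#\{i:\ i\text{ scores and }a_{T,i}\le u\}\le m\,(u+\varepsilon(\delta))\qquad\text{for all }u\in[0,1]. \tag{3}$$

*Proof.*

**Constructing the copy.** Draw the $U_i$ uniformly from $(0,1]$. Given the history built so far, compute the sets of round $t$, and treat each index as follows.

- If $U_i\in(a_{t-1,i},\,a_{t,i}]$, open $i$ with a tape drawn from $\mu(\cdot\mid S_{t,i})$.
- If $U_i\in(1-b_{t,i},\,1-b_{t-1,i}]$, open $i$ with a tape drawn from $\mu(\cdot\mid F_{t,i})$.

Each draw uses new independent randomness. A null set corresponds to an empty interval, so we never condition on one.

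For fixed $i$, all these intervals are disjoint because $a_{T,i}+b_{T,i}\le1$. Hence $i$ is opened at most once, and it has scored by round $t$ exactly when $U_i\le a_{t,i}$.

**Comparing the laws.** Let $G_{t,i}$ be the complement of $\bigcup_{j\le t}(S_{j,i}\cup F_{j,i})$. We claim that, given the history after round $t$:

- in the original process, the unopened tapes are independent with laws $\mu(\cdot\mid G_{t,i})$;
- in the copy, the unopened $U_i$ are independent and uniform on $(a_{t,i},1-b_{t,i}]$, an interval of length $\mu(G_{t,i})$.

Both claims hold at $t=0$. Given $H_{t-1}$, the sets of round $t$ are fixed, and the round makes a separate observation of each unopened coordinate. Conditioning independent variables on separate observations keeps them independent. For a coordinate that stays unopened, the observation is only that it avoided the two new sets or intervals. The claims follow by induction.

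In both processes, then, the unopened indices behave independently in round $t$ given $H_{t-1}$. In both, index $i$ is opened with a tape in $D\subseteq S_{t,i}\cup F_{t,i}$ with probability $\mu(D)/\mu(G_{t-1,i})$. The transition kernels agree, so the histories have the same law.

**Deriving (3).** In the copy, the left side of (3) is at most $\#\{i:U_i\le u\}$, so (1) applies. The event (3) is determined by $H_T$, so it has the same probability in the original process. ∎

### A.2 Proof of Theorem 1

**Reducing to a probing process.** For $i\in B_t$, let $C_{t,i}$ be the set of tapes whose step-$t$ rollout under $\theta_t$ is correct. For $i\notin B_t$, let $C_{t,i}=\emptyset$. Take

$$S_{t,i}=C_{t,i}\setminus\bigcup_{j<t}C_{j,i},\qquad F_{t,i}=\emptyset.$$

By silence, these sets are determined by $H_{t-1}$. An index scores exactly when its problem is solved.

A solved problem belongs to no later $B_t$, and the noise is independent across steps. Hence $a_{T,i}=\mathrm{pass}(L_i)$ for solved $i$. We use only the inequality $a_{T,i}\le\mathrm{pass}(L_i)$. On the event (3), it gives, for every $I$ and every $u\in[0,1]$,

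$$\#\{i\in I:\mathrm{pass}(L_i)>u\}\ \ge\ m\,(\sigma-u)_+. \tag{4}$$

The rest of the proof is deterministic. Part (a) is trivial if $\sigma=0$, and otherwise follows from (4) by letting $u$ increase to $\sigma$.

**Bounding truncated success probabilities.** Define

$$h_i(z)=1-\prod_{\theta\in L_i}(1-p_\theta(z)),\qquad q(z)=\bar k\,p_{Q_I}(z)=\frac1m\sum_{i\in I}\sum_{\theta\in L_i}p_\theta(z).$$

Then $0\le h_i\le1$ and $\mathbb E_z h_i=\mathrm{pass}(L_i)$. The union bound gives $q\ge\frac1m\sum_{i\in I}h_i$.

Fix $\gamma>0$ and let $\alpha=\mathbb P_z[q>\gamma]$. Removing a set of probability $\alpha$ lowers the mean of $h_i$ by at most $\alpha$. Therefore

$$\mathbb E_z\big[q\,\mathbf 1\{q\le\gamma\}\big]\ \ge\ \frac1m\sum_{i\in I}\big(\mathrm{pass}(L_i)-\alpha\big)_+=\frac1m\int_\alpha^1\#\{i\in I:\mathrm{pass}(L_i)>u\}\,du.$$

By (4), the right side is at least $(\sigma-\alpha)_+^2/2$. Hence

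$$\mathbb E_z\min(q,\gamma)\ \ge\ \gamma\alpha+\frac{(\sigma-\alpha)_+^2}2\ \ge\ \int_0^\sigma\min(u,\gamma)\,du. \tag{5}$$

For the last step, bound the integrand by $u$ on $[0,(\sigma-\alpha)_+]$ and by $\gamma$ on the remainder, whose length is at most $\alpha$.

**Passing to pass@k.** Let $\varphi(v)=1-(1-v/\bar k)^k$ on $[0,\bar k]$. This function is nondecreasing and concave, and

$$\varphi(v)=\varphi'(\bar k)\min(v,\bar k)+\int_0^{\bar k}\min(v,\gamma)\,\big(-\varphi''(\gamma)\big)\,d\gamma,$$

because both sides vanish at $0$ and have the same derivative. All weights in this representation are nonnegative.

We have $q\le\bar k$. We also have $\sigma\le|I|/m\le\bar k$, since each $L_i$ is nonempty. Integrating (5) against the weights therefore gives

$$\mathrm{pass@}k(Q_I)=\mathbb E_z\,\varphi(q)\ \ge\ \int_0^\sigma\varphi(u)\,du.$$

The second inequality in (2) follows from $\int_0^{\bar k}(1-u/\bar k)^k\,du=\bar k/(k+1)$. For $k=1$, the integral in (2) equals $\sigma^2/(2\bar k)$. ∎

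**The extensions in Section 3.3.** For leaked bits, apply the theorem at level $\delta2^{-|w|}$ to the run with $w$ fixed in advance. By Kraft's inequality, all these statements hold together with probability at least $1-\delta$. The actual run coincides with the run for the word it received.

For partial rewards, let $F_{t,i}$ consist of the tapes that are opened at step $t$ without being solved, and remove all earlier sets of index $i$ from $S_{t,i}$ and $F_{t,i}$. We still have $S_{t,i}\subseteq C_{t,i}$. Hence $a_{T,i}\le\mathrm{pass}(L_i)$ for every scoring index, which is all that the proof used.

### A.3 Proof of Theorem 2

Tapes now include marks. Let $C_t$ be the set of tapes whose mark lies in $\Omega_t$ and whose step-$t$ rollout under $\theta_t$ is correct. For every index $i$, opened or not, take

$$S_{t,i}=C_t\setminus\bigcup_{j<t}C_j,\qquad F_{t,i}=\emptyset.$$

Scoring is again the same as being solved, and $a_{t,i}=\mu\big(\bigcup_{j\le t}C_j\big)=c_t$. Lemma 1 gives the coupling.

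The first consequence is the two-sided inequality in (1). For the second, put $\eta=\ln(1/\delta)/m$ and assume $\eta<1$, since otherwise the event is empty. If $K_T=m$ and $c_T<1-\eta$, then every $U_i$ is below $1-\eta$. This has probability $(1-\eta)^m\le\delta$. ∎

### A.4 Proof of Theorem 3

**Encoding the muted set.** Given a muted set $M$, run the learner. List the problems in the order of their first hits, followed by those never hit in index order. Let $\Phi(M)\in\{0,1\}^{m+m'}$ record which entries of this list are muted. The string has exactly $m'$ ones.

The map $\Phi$ is injective. To recover $M$ from $\Phi(M)$, simulate the learner on the fixed problems.

- An incorrect submission receives $0$, whatever $M$ is.
- For a correct submission to a problem that was already hit, the status of that problem is known.
- For a correct submission to a new problem, its status is the next unread symbol.

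By induction, this reproduces the run under $M$. The symbols left at the end give the status of the problems never hit.

The domain and codomain of $\Phi$ both have $\binom{m+m'}{m'}$ elements. Hence $\Phi$ is a bijection, and $\Phi(M)$ is uniform among strings with $m'$ ones.

**Comparing the two fractions.** A string with the same law arises by sorting $m$ independent uniform variables labeled $0$ together with $m'$ labeled $1$. The problems hit at any time form a prefix of the string, and each prefix consists of the variables below some threshold $u$.

The largest difference between the two hit fractions is thus stochastically dominated by $\sup_u|F_m(u)-F'_{m'}(u)|$, where $F_m$ and $F'_{m'}$ are the two empirical distribution functions. Apply the two-sided inequality in (1) to each at level $\delta/2$, and use the triangle inequality. ∎

### A.5 Proofs of Theorems 4 and 5

**Theorem 4.** Append the evaluation noise to each tape, and let each round consist of one batch of groups. In a training round, set $S_{t,i}=\emptyset$. If $i$ is scheduled, let $F_{t,i}$ be the set of tapes whose group in that round is mixed, with the earlier sets of index $i$ removed. Otherwise let $F_{t,i}=\emptyset$. Group-silence makes this a probing process, and its history determines $\theta^\star$.

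Add one last round. Its scoring set for index $i$ consists of the tapes on which the evaluation rollout of $\theta^\star$ is correct, with the earlier sets of index $i$ removed. Its other set is empty.

The total scoring mass of every index is at most $\mathcal R(\theta^\star)$. Every problem that is answered correctly and never produced a mixed group scores, and there are at least $m(\hat R-\kappa)$ of these. Applying (3) at level $\delta/2$ with $u=\mathcal R(\theta^\star)$ gives

$$\hat R-\kappa\le\mathcal R(\theta^\star)+\varepsilon(\delta/2).$$

The same argument with incorrect evaluation rollouts gives $1-\hat R-\kappa\le1-\mathcal R(\theta^\star)+\varepsilon(\delta/2)$. A union bound combines the two. ∎

**Theorem 5.** Fix $w$. Split the set $C_t\setminus\bigcup_{j<t}C_j$ of Appendix A.3 into two parts. Let $S_{t,i}$ contain those tapes for which the checker accepts the step-$t$ rollout and rejects all earlier scheduled rollouts. Let $F_{t,i}$ contain the others.

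These sets are determined by $H_{t-1}$ and do not depend on $i$. An index is opened exactly when its problem is solved, so the learner's history is unchanged. The number of scoring indices is $K^w$.

On any tape in $\bigcup_tS_{t,i}$, the cascade returns a correct response. Hence $a_{T,i}\le\mathcal R_{\rm cas}(w)$. Apply (3) at level $\delta2^{-|w|}$ with $u=\mathcal R_{\rm cas}(w)$, and sum the failure probabilities over $w$ using Kraft's inequality. ∎

### A.6 Proof of Proposition 1

**Part (a).** A problem with answer $j\le\ell$ is solved at rollout $j$. By the strong law of large numbers,

$$\sigma\to s=\frac\ell J,\qquad \bar k\to\bar k_\infty=\frac{\ell(\ell+1)}{2J},\qquad \bar k\,Q_I(\theta_j)\to\frac{\ell-j+1}J.$$

A fresh prompt is almost surely not stored, so $\theta_j$ answers $j$ on it. With $\varphi(v)=1-(1-v/\bar k_\infty)^k$, it follows that

$$\mathrm{pass@}k(Q_I)\to\frac1J\sum_{j=1}^\ell\varphi(j/J).$$

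This sum is the trapezoidal sum for $\int_0^s\varphi$ plus $\varphi(s)/(2J)$. By concavity, the trapezoidal sum is at most the integral, and $\int_0^s\varphi\ge s\varphi(s)/2$. The limit is therefore at most $(1+1/\ell)\int_0^s\varphi$.

Since $A$ is independent of the prompt, every policy has accuracy at most $1/J$, and $Q_I$ attains this value. If $\ell=J$, all training answers are stored by the end. The training prompts are almost surely distinct, so the final training accuracy is $1$.

**Part (b).** Put $\alpha=2(b-1)/(2k+1)\in(0,1)$. Let $A=1$ with probability $1-\alpha$, and otherwise let $A$ be uniform on $\{2,\dots,2k+1\}$. After $2k+1$ steps every problem is solved, and

$$\bar k\to\mathbb EA=1+\alpha(2k+1)/2=b.$$

Any $k$ responses miss at least $k$ of the $2k$ answers in $\{2,\dots,2k+1\}$. They therefore fail with probability at least $\alpha/2=(b-1)/(2k+1)$.

**Part (c).** Let the prompt $x$ be uniform on $[0,1]$, and let the verifier accept only $y=x$. The learner reads the training prompts before the first step. Its only checkpoint returns $x$ on those $m$ prompts and $-1$ on all others. Every training problem is solved at once, and the population accuracy is $0$. ∎
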